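# The Regret Exponent of Bandit Worker Selection with Correlated Stragglers and a Linear Worker Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed stochastic gradient descent in which a main node needs $r$ gradients per iteration, may employ between $r$ and $b$ of its $n$ workers, and waits for every worker it employs. Bandit policies for choosing the workers have been analyzed for independent response times. We allow arbitrary response times in $[0,1]$, correlated across workers and varying over time, and compare with the best fixed set of workers for each value of $r$. Let $b=\lfloor\rho n\rfloor$ for a constant $\rho$, and let $r$ take at most $k$ values during $T$ iterations. We prove that, for the worst such schedule and up to constant factors, the minimax regret is

$$T\,(kn/T)^{\kappa(\rho)\pm\epsilon},\qquad \kappa(\rho)=\min\Big\{\frac13,\ \frac{\rho}{2-\rho}\Big\}.$$

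This holds for every $\epsilon>0$, large $n$ and $kn\le T\le e^{cn}$, where $c=c(\rho,\epsilon)>0$. Learning therefore takes polynomially many iterations despite the exponential number of worker sets, and its rate has a phase transition at $b=n/2$. If exactly $r=\lfloor\rho n\rfloor$ workers must be employed, our exponents match for $1/2\le\rho<1$ and agree to first order as $\rho\to0$. The results are information-theoretic: our policy does not run in polynomial time.

## I. Introduction

In distributed stochastic gradient descent (SGD), a *main node* sends its model to several *workers* and averages the gradients they return. An iteration lasts until the slowest awaited worker responds. Employing everyone and ignoring the stragglers is fast [3], [4], but the discarded computations must be paid for. Egger, Bitar, Wachter-Zeh and Gündüz [1] proposed to employ only as many workers as the iteration needs, never more than a budget $b$, and to learn whom to employ with a combinatorial multi-armed bandit (CMAB).

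Their analysis assumes independent, exponentially distributed response times with fixed means, and they name time-varying distributions as an open direction. Under their assumptions it suffices to rank the workers. In shared systems, however, delays have common causes, such as contention for a switch or a file system [2]. A good set then consists of workers that tend to be slow *at the same time*. Its waiting time depends on correlations of every order, and the main node never sees more than $b$ workers at once.

This raises the question of whether bandit worker selection is feasible without independence. Treating each set of $r$ workers as a separate arm gives a regret of about $\sqrt{\binom nr T}$ after $T$ iterations [9]. When $r$ is a constant fraction of $n$, this bound is vacuous for exponentially many iterations.

In this work, we answer the question for bounded response times and budgets $b=\lfloor\rho n\rfloor$. The exponential dependence disappears for every constant $\rho>0$, and the budget instead determines the exponent of $T$. For the worst schedule and horizons up to $e^{cn}$, this exponent is $2/3$ if $\rho\ge1/2$ and $(2-2\rho)/(2-\rho)$ if $\rho\le 1/2$.

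### A. Related Work

*1) Distributed Gradient Descent:* Stragglers can be handled by redundancy [5] or by waiting only for the first responses [3], [4]. The second approach has guarantees under time-varying speeds [8], but it keeps all workers busy. Bandit selection of workers was introduced in [1]. Maranjyan et al. [6] allow several tasks per worker. Begunov et al. [7] sharpen that analysis and allow drifting means, with mutually independent response times. Both [6] and [7] optimize a proxy built from the means of individual workers, which does not reflect correlations.

*2) MABs:* Adversarial semi-bandits with linear losses have regret $\mathrm{poly}(n)\sqrt T$ [10]. Up to logarithms, so do maxima of independent arms [11], [12]. For dependent arms, Simchowitz et al. [13] construct instances in which identifying the best set requires considering all sets. Chen, Han and Wang [14] prove regret $\Theta(\min\{T,\sqrt{n^rT}\})$ for smooth non-polynomial link functions, fixed $r$ and aggregate feedback. These results leave open the regret for sets of linear size.

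*3) Population Recovery:* In lossy population recovery [15], [16], one estimates the probability of a binary string from samples whose coordinates are revealed independently with probability $\theta$. Polyanskiy, Suresh and Wu [17] showed that accuracy $\delta$ takes $\delta^{-2\max\{1,(1-\theta)/\theta\}}$ samples, up to logarithms; see also [18]. Their work is the closest to ours in technique. The threshold $1/2$, the bias–variance trade-off of our estimator and the analytic function in Section II come from there.

Their lower bound does not apply to worker selection. The main node chooses what it observes, and it can observe any given candidate set without erasures. Our main technical result is that this freedom does not improve the worst-case exponent.

### B. Contributions and Outline

Section II describes the model, and Section III states the minimax theorem. Section IV gives a policy that estimates the waiting times of all worker sets from occasional random probes. Section V gives the matching lower bound for all adaptive policies. It already holds for two-valued response times that are i.i.d. over the iterations of a round. Section VI concludes, and the appendices contain the proofs.

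## II. System Model and Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1\{\cdot\}$ for an indicator and $\mathrm{Bin}(x,\theta)$ for a binomial variable. A set of workers is called a *superarm*.

As in [1], the $T$ iterations are grouped into rounds by a known *schedule* $0=T_0\le T_1\le\dots\le T_b=T$. Round $r$ consists of the iterations $T_{r-1}<j\le T_r$, each of which needs $r$ gradients. Rounds may be empty.

In iteration $j$ of round $r$, the main node employs a superarm $A_j\subseteq[n]$ with $r\le|A_j|\le b$. Such a superarm is *admissible*. The main node observes the response times $Z_i^j$ of the workers $i\in A_j$, and the iteration takes time
$$Z^j_{A_j}:=\max_{i\in A_j}Z_i^j .$$
A *policy* chooses $A_j$ from past observations and its own randomness.

The *environment* $Z^1,\dots,Z^T\in[0,1]^n$ is any random or deterministic sequence that is independent of the policy's randomness and of the mini-batches. All workers sample from the same data, and each update uses $r$ of the returned gradients. The policy thus affects the wall-clock time but not the distribution of the SGD iterates.

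Both of our bounds use the following function, which appears in the analysis of [17]. For $\lambda\ge0$ and complex $|z|<1$, let
$$F(z)=\exp\Big(-\lambda\frac{1+z}{1-z}\Big)=\sum_{x\ge0}f_xz^x. \tag{1}$$

**Proposition 1.** *We have $f_0=e^{-\lambda}$ and $|f_x|\le1$ for all $x$. For $w\in[0,1)$ and every integer $y\ge0$,*
$$\Big|\sum_{x\ge y}\binom xy w^{x-y}(1-w)^{y+1}f_x\Big|\le e^{-\lambda w/(1-w)}. \tag{2}$$

*Proof.* If $|v|<1$, then $\operatorname{Re}\frac1{1-v}>\frac12$. Writing $1-z=(1-w)(1-v)$ shows that $|F(z)|\le e^{-\lambda w/(1-w)}$ on the disk $|z-w|<1-w$. The sum in (2) equals $(1-w)^{y+1}F^{(y)}(w)/y!$, so Cauchy's estimate gives (2). The case $w=0$ gives $|f_y|\le1$. ∎

## III. CMAB with Correlated Stragglers

**Definition 1.** The regret of a policy is its expected additional run-time compared with the best fixed superarm of each round:
$$R=\mathbb E\sum_{j=1}^TZ^j_{A_j}-\sum_{r=1}^b\ \min_{|S|=r}\ \mathbb E\sum_{j=T_{r-1}+1}^{T_r}Z^j_S .$$
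The *minimax regret* of a schedule is the infimum over policies of the supremum of $R$ over environments. Its maximum over schedules with at most $k$ nonempty rounds is denoted by $\mathcal R(n,b,k,T)$.

Let $\kappa(\theta)=\theta/(2-\theta)$ for $0<\theta\le1/2$, and $\kappa(\theta)=1/3$ for $\theta\ge1/2$.

**Theorem 1.** *For every $\rho\in(0,1]$ and $\epsilon>0$ there is a constant $C$ with the following property. If $n\ge C$, $b=\lfloor\rho n\rfloor$, $k\in[b]$ and $kn\le T\le e^{n/C}$, then*
$$\frac TC\Big(\frac{kn}T\Big)^{\kappa(\rho)+\epsilon}\le\ \mathcal R(n,b,k,T)\ \le\ CT\Big(\frac{kn}T\Big)^{\kappa(\rho)-\epsilon}.$$

*Proof.* See Appendix A. ∎

**Example 1.** Take one round and ignore $\epsilon$. The regret is $n^{1/3}T^{2/3}$ for every $\rho\ge1/2$. It is $n^{1/4}T^{3/4}$ for $\rho=2/5$, the ratio simulated in [1], and $n^{1/19}T^{18/19}$ for $\rho=1/10$.

The policies of [1] employ exactly $r$ workers in round $r$. For a single round, this is the case $b=r$.

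**Corollary 1.** *For every $\rho\in(0,1)$ and $\epsilon>0$ there is $C$ such that, for $n\ge C$ and $n\le T\le e^{n/C}$, the minimax regret $R^\star$ of a single round with $r=b=\lfloor\rho n\rfloor$ satisfies*
$$\frac TC\Big(\frac nT\Big)^{\kappa(\rho/(1-\rho))+\epsilon}\le R^\star\le CT\Big(\frac nT\Big)^{\kappa(\rho)-\epsilon}.$$

*Proof.* See Appendix A. ∎

Both values of $\kappa$ in Corollary 1 equal $1/3$ for $\rho\ge1/2$, and both are $\rho/2+O(\rho^2)$ as $\rho\to0$. For $\rho<1/2$ they differ, and we do not determine the exact exponent of this particular schedule.

## IV. Probing Based Policy

A *probe* is a set $B$ that contains each worker independently with probability $\theta$. A single probe yields an estimate of the waiting time of every superarm.

**Example 2.** Let $\theta=1/2$, and let $Z_{(1)}\ge Z_{(2)}\ge\cdots$ be the response times in $S\cap B$. Then
$$2\,\big(Z_{(1)}-Z_{(2)}+Z_{(3)}-\cdots\big)\in[0,2]$$
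is an unbiased estimate of $\max_{i\in S}Z_i$. Indeed, the alternating sum is the measure of the set of thresholds $\tau\ge0$ exceeded by an odd number of probed workers of $S$. Every threshold below the maximum has this property with probability $1/2$.

This is the unbiased estimator of population recovery [15], integrated over thresholds. For $\theta<1/2$ it can be exponentially large, so we accept some bias. The trade-off obtained in [17] by linear programming has the following closed form, up to a logarithmic factor.

**Lemma 1.** *Let $\theta\in(0,1/2]$, $\sigma=(1-\theta)/\theta$ and $\lambda\ge0$. Define $g$ by*
$$G(v)=\sum_{y\ge0}g(y)v^y=\frac{1-\exp\big(-2\lambda\frac{1+\sigma v}{1-v}\big)}{1+\sigma v}.$$
*Then, for all integers $x,y\ge0$,*
$$\big|\mathbb E\,g(\mathrm{Bin}(x,\theta))-\mathbf 1\{x=0\}\big|\le e^{-\lambda},\qquad |g(y)|\le W:=(1+2\lambda)e^{\lambda(\sigma-1)}.$$

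*Proof.* See Appendix B. ∎

Algorithm 1 feeds these estimates to exponential weights with rare exploration, as in label-efficient prediction [19].

---

**Algorithm 1: Probing Based Policy**

*Input:* a schedule with at most $k$ nonempty rounds and $T\ge kn$, and a probe rate $\theta\le1/2$.

Set $H=T/(kn)$, $\delta=H^{-\kappa(\theta)}$, $\lambda=\ln(1/\delta)$ and $\eta=\delta^{1+\sigma}/W$. At the start of round $r$, give every superarm of size $r$ weight one. In iteration $j$ of that round:

1. With probability $\delta$, draw a probe $B$.
2. If a probe was drawn and $|B|\le b$, employ $\max\{r,|B|\}$ workers including $B$. For every $S$ of size $r$, set
$$\hat U_j(S)=\frac1\delta\int_0^1g\big(|\{i\in S\cap B: Z_i^j>\tau\}|\big)\,d\tau .$$
3. Otherwise, employ a superarm drawn with probability $p_j(S)$ proportional to its weight, and set $\hat U_j\equiv0$.
4. Multiply the weight of each $S$ by $e^{\eta\hat U_j(S)}$.

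---

**Theorem 2.** *Let the schedule have at most $k$ nonempty rounds, let $H=T/(kn)\ge1$, and let*
$$0<\theta\le\min\Big\{\frac12,\ \frac bn-\sqrt{\frac{\ln H}{4n}}\Big\}.$$
*In every environment, Algorithm 1 has regret*
$$R\le(7+3\ln H)\,T\,H^{-\kappa(\theta)}.$$
*The expected fraction of iterations in which it employs more workers than needed is at most $H^{-\kappa(\theta)}$. If $\theta=1/2$ is allowed, then using $g(y)=(-1)^y$ and $W=1$ gives $R\le5(kn)^{1/3}T^{2/3}$.*

*Proof.* See Appendix C. ∎

**Remark 1.** Algorithm 1 stores $\binom nr$ weights. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time policy has regret $\mathrm{poly}(n)\,T^{1-c}$, with $c>0$, for all schedules and environments. To see this, let the workers be the edges of a graph on $\nu$ vertices, let $r=\binom\ell2$, and add always-slow workers until $r\le b$. In each iteration, the edges at a uniformly random vertex take time $1$ and the other edges take time $0$. An $\ell$-clique has expected waiting time $\ell/\nu$, and for $\ell<\nu$ every other admissible superarm has at least $(\ell+1)/\nu$. Such a policy would therefore find a clique in polynomially many iterations.

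## V. Lower Bound for All Policies

**Theorem 3.** *For every $\theta\in(0,1/2]$ and $\epsilon\in(0,1/2)$ there is $C$ with the following property. Consider a single round with*
$$n\ge C,\qquad \epsilon n\le r\le(1-\epsilon)n,\qquad r\le b\le n,\qquad n\le T\le e^{n/C}.$$
*If $\theta<1/2$, assume also that $b\le\theta(n-r)$. Then for every policy there is a distribution on $\{0,1\}^n$ such that, when the vectors $Z^j$ are drawn i.i.d. from it,*
$$R\ge\frac TC\Big(\frac nT\Big)^{\kappa(\theta)+\epsilon}.$$

*Proof.* See Appendix D. ∎

Placing one hard population recovery instance on one superarm fails, because the main node can employ that superarm. We instead encode many independent instances in the same few slow workers, using the following *block*.

Fix integers $L\ge1$, $q\ge2$ and $m\ge1$. Let $N=Lq$, and call the elements of $V=[q]^m$ *types*. Draw an $N\times m$ array with independent columns. For each column, choose a probability vector uniformly from the simplex on $[q]$, and draw the $N$ entries i.i.d. from it. The rows $v_1,\dots,v_N\in V$ are the slow types.

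For $u\in[m]$, let $V_u$ be the set of types whose $u$-th coordinate is $1$. Let $X_u$ be the number of rows in $V_u$, and put $h_u=f_{X_u}$, with $f$ as in (1). The counts $X_1,\dots,X_m$ are independent, although they are computed from the same rows. They satisfy
$$\mathbb EX_u=L,\qquad p_0:=\Pr(X_u=0)=\frac{q-1}{q-1+N}\ge\frac1{1+2L}. \tag{3}$$

An action on the block is a function $a:V\to[0,1]$, whose average we denote by $\bar a$. Let $B\subseteq V$ contain each type $v$ with probability $a(v)$, independently of the other types and of the array. The observation and its information content are
$$O=\big(B,\ E,\ (v_l)_{l\in E}\big),\quad E=\{l:v_l\in B\},\qquad I_u(a)=\mathbb E\big[\mathbb E[h_u\mid O]^2\big].$$

**Lemma 2.** *Fix $L\ge1$ and $\lambda>0$, and let $\psi(s)=\frac{L(1-s)}{1+Ls}$. If $q$ is large enough, and $m$ is large enough given $q$, then every action $a$ satisfies*
$$\frac1m\sum_{u=1}^mI_u(a)\le3e^{-2\lambda\psi(\bar a)}.$$

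*Proof.* See Appendix E. ∎

As $L\to\infty$, $\psi(s)$ tends to the population recovery exponent $(1-s)/s$. On average over the columns, a carefully chosen action is thus hardly more informative than a random probe of the same density.

One block gives only a constant amount of hardness. We therefore take logarithmically many blocks and hide the signal in the product of one variable $h_u$ from each. Since $\psi$ is convex, the main node cannot beat the resulting bound by dividing its budget unevenly. An additional group of workers carries a long hidden sign pattern, which yields the dependence on $n$. Finally, a correction term makes all candidate superarms optimal in the absence of a signal, and makes large superarms expensive.

**Remark 2.** Suppose that the main node waits only for the fastest $r$ workers, but is charged one time unit for each surplus employment. Its loss is then at least $Z^j_{A_j}$, so Theorem 3 still holds. The bound of Theorem 2 grows by at most $bTH^{-\kappa(\theta)}$. The exponent of $T$ is therefore unchanged, up to a factor of $b$ in the regret.

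## VI. Conclusion

We determined the worst-case regret exponent of bandit worker selection for arbitrary bounded response times, budgets linear in $n$, and horizons up to $e^{cn}$. Independence is not needed to learn in polynomially many iterations. Raising the budget improves the exponent until half of the workers can be employed, and not beyond.

Several questions remain. One is the exact exponent when exactly $r=\lfloor\rho n\rfloor$ workers must be employed and $\rho<1/2$. Another is the behavior for $b=o(n)$. The constants in our lower bound are very large, so it does not describe small clusters. Finally, in view of Remark 1, it would be useful to know which dependence structures admit efficient policies.

## Appendix A: Proof of Theorem 1 and Corollary 1

*Upper bounds.* Choose $\theta\le1/2$ with $0<\theta<\rho$ and $\kappa(\theta)\ge\kappa(\rho)-\epsilon/2$. For large $C$,
$$\frac bn-\sqrt{\frac{\ln H}{4n}}\ge\rho-\frac1C-\frac1{2\sqrt C}\ge\theta,$$
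and $7+3\ln H\le CH^{\epsilon/2}$. Theorem 2 gives both upper bounds.

*Lower bound of Theorem 1.* Choose $0<\epsilon'<\min\{\epsilon/2,\rho/4\}$ so small that $\theta=\min\{1/2,\rho/(1-3\epsilon')\}$ satisfies $\kappa(\theta)\le\kappa(\rho)+\epsilon/2$. Use $k'=\min\{k,\lceil\epsilon'n\rceil\}\ge\epsilon'k$ rounds of nearly equal length, with distinct values $r\in[\epsilon'n,3\epsilon'n]$. Each length $T'$ satisfies $n\le T'\le2T/k'$. For large $C$, each round meets the hypotheses of Theorem 3 with parameters $\theta$ and $\epsilon'$.

Fix a policy and choose the distributions round by round, with independent draws across rounds. Once the earlier distributions are fixed, the earlier history is just internal randomness for the current round. Theorem 3 therefore supplies a distribution under which this round contributes at least
$$c\,T'\Big(\frac{\epsilon'kn}{2T}\Big)^{\kappa(\rho)+\epsilon}$$
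to the regret, where $c=c(\rho,\epsilon)>0$. Summing over the rounds proves the bound.

*Lower bound of Corollary 1.* Here $b=r\le\frac{\rho}{1-\rho}(n-r)$. Apply Theorem 3 with $\theta=\min\{1/2,\rho/(1-\rho)\}$ and a sufficiently small $\epsilon$. ∎

## Appendix B: Proof of Lemma 1

Put $\zeta=-2\lambda\frac{1+\sigma v}{1-v}$. The singularity of $G$ at $v=-1/\sigma$ is removable, so $G$ is analytic on $|v|<1$. On this disk,
$$\operatorname{Re}\zeta=2\lambda\sigma-2\lambda(1+\sigma)\operatorname{Re}\frac1{1-v}\le\lambda(\sigma-1).$$
Since $\sigma\ge1$, it follows that $|1-e^\zeta|\le\min\{2,|\zeta|\}\,e^{\lambda(\sigma-1)}$. Hence
$$|1+\sigma v|\,|G(v)|\le2e^{\lambda(\sigma-1)},\qquad|1-v|\,|G(v)|\le2\lambda e^{\lambda(\sigma-1)}.$$
Because $|1+\sigma v|+\sigma|1-v|\ge1+\sigma$, we get
$$|G(v)|\le\frac{2+2\sigma\lambda}{1+\sigma}\,e^{\lambda(\sigma-1)}\le W.$$
Cauchy's estimate gives $|g(y)|\le W$.

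For the bias, take $|z|<1$ and $v=\theta z/(1-(1-\theta)z)$. Then
$$1+\sigma v=\frac1{1-(1-\theta)z},\qquad\frac{1+\sigma v}{1-v}=\frac1{1-z}.$$
Exchanging absolutely convergent sums,
$$\sum_{x\ge0}z^x\,\mathbb E\,g(\mathrm{Bin}(x,\theta))=\frac{G(v)}{1-(1-\theta)z}=1-e^{-2\lambda/(1-z)}=1-e^{-\lambda}F(z).$$
Comparing coefficients and using $|f_x|\le1$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

Condition on the environment, and write
$$U_j(S):=1-Z_S^j=\int_0^1\mathbf 1\{\text{no }i\in S\text{ has }Z_i^j>\tau\}\,d\tau .$$
Since $\kappa(\theta)=1/(1+2\sigma)$, we have
$$kn=T\delta^{1+2\sigma},\qquad W\delta^\sigma=(1+2\lambda)\delta .$$
Hoeffding's inequality gives $\Pr(|B|>b)\le H^{-1/2}\le\delta^\sigma$.

If $x$ workers of $S$ exceed $\tau$, then $\mathrm{Bin}(x,\theta)$ of them lie in $B$. Let $\mathbb E_j$ denote expectation given the past. Lemma 1 yields
$$|\mathbb E_j\hat U_j(S)-U_j(S)|\le\delta+W\delta^\sigma,\qquad \mathbb E_j\hat U_j(S)^2\le\frac{W^2}\delta,\qquad\eta|\hat U_j(S)|\le\delta^\sigma\le1 .$$

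Apply $e^y\le1+y+y^2$, valid for $|y|\le1$, to the total weight. For every $S^\star$ of size $r$, with sums over the iterations of round $r$, this gives
$$\sum_j\Big(\hat U_j(S^\star)-\sum_Sp_j(S)\hat U_j(S)\Big)\le\frac{\ln\binom nr}\eta+\eta\sum_j\sum_Sp_j(S)\hat U_j(S)^2 .$$
The expected duration of iteration $j$, given the past, is at most $\delta+\sum_Sp_j(S)Z^j_S$. Taking expectations, summing over the rounds and using $\ln\binom nr\le n$, we obtain
$$R\le\delta T+2(\delta+W\delta^\sigma)T+\frac{kn}\eta+\frac{\eta W^2T}\delta=(3\delta+4W\delta^\sigma)T=(7+8\lambda)\delta T.$$
The bound follows from $\lambda\le\frac13\ln H$. Surplus workers are employed only when a probe is drawn.

For $\theta=1/2$ and $g(y)=(-1)^y$, we have $\mathbb E\,g(\mathrm{Bin}(x,\theta))=\mathbf 1\{x=0\}$ and $\sigma=W=1$. The bias is then at most $\delta$, and the same computation gives $R\le5\delta T$. ∎

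## Appendix D: Proof of Theorem 3

**Constants.** Let $\kappa=\kappa(\theta)$, $\sigma=(1-\theta)/\theta$ and $\xi=\min\{\epsilon/4,\kappa,1/21\}$. Since $\psi(s)\to(1-s)/s$ as $L\to\infty$, we can fix $s_0\in(0,1)$, $\theta_1\in(\theta,1)$ and $L$ with
$$\psi(s_0)\ge1/\xi,\qquad\psi(\theta_1)\ge\sigma-\xi .$$
Set $\lambda=\xi^{-1}\ln(1+2L)$. Fix $q\ge\max\{2/\epsilon,4/s_0\}$ and $m$ such that Lemma 2 holds, and put $\gamma=e^{-\lambda}p_0$.

Next we choose a large constant $H_0$, and after it a large $C$. All these constants depend only on $\theta$ and $\epsilon$. In this appendix, $H=\max\{T/n,H_0\}$. The number of blocks $t$ and the signal amplitude $\omega$ are
$$(t,\omega)=\begin{cases}\big(\lceil\kappa\lambda^{-1}\ln H\rceil,\ 1\big)&\text{if }\theta<1/2,\\[2pt] \big(\lceil\xi\lambda^{-1}\ln H\rceil,\ H^{-1/3}\big)&\text{if }\theta=1/2.\end{cases}$$
Let $K=tq^m+1$ and $D=2\lfloor(n-r)/(2K)\rfloor$. We have $K=\Theta(\ln H)$. Thus $K$ is large when $H_0$ is large, and $K/n$ is small when $C$ is large. We may therefore assume
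$$D\ge\frac{\epsilon n}{2K},\qquad(K-1)D\ge\frac\theta{\theta_1}(n-r). \tag{4}$$

**Workers.** Form $K$ disjoint groups of $D$ workers: a group $\mathcal G_0$, and a group $\mathcal G_{i,v}$ for each block $i\in[t]$ and type $v\in V$. Let
$$r_0=D\big(tq^{m-1}+\tfrac12\big)\le2n/q\le r .$$
At least $r$ workers lie outside the groups. Of these, $r-r_0$ are always fast (time $0$), and the rest are always slow (time $1$).

Split $\mathcal G_0$ into $D/2$ pairs. A *sign pattern* is a map $\chi:\mathcal G_0\to\{\pm1\}$ that takes opposite values on each pair. For $\mathbf u\in[m]^t$, the *candidate* $S_{\mathbf u,\chi}$ consists of

- the groups $\mathcal G_{i,v}$ with $v\in V_{u_i}$,
- the workers of $\mathcal G_0$ with sign $-1$, and
- the always-fast workers.

It has exactly $r$ workers. Below, $\mathbb E_{\mathbf u}$ and $\mathbb E_\chi$ denote uniform averages.

For a superarm $A$ and a group index $c$, put $a_c=|A\cap\mathcal G_c|/D$ and $z_c=1-a_c$. Write $a_i=(a_{i,v})_{v\in V}$ for $i\in[t]$, and let $s(A)=\frac1t\sum_i\bar a_i$. Call $A$ *cheap* if $s(A)\le s_0$ and $A$ contains no always-slow worker. Otherwise call it *costly*.

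**The core experiment.** Draw an independent array for each block, and write $h_{i,u}$ for the variables $h_u$ of block $i$. Choose an independent uniform representative from each group $\mathcal G_{i,v}$. Choose also two independent uniform workers $Y_1,Y_2\in\mathcal G_0$. Within the groups, the slow workers are $Y_1$, $Y_2$ and the representatives of those $\mathcal G_{i,v}$ for which $v$ is a row of array $i$.

Let $B_i$ be the set of types in block $i$ whose representative lies in $A$. This is the random set of Lemma 2 for the action $a_i$. Define $E_i$ and $O_i$ accordingly.

Let $U_{\rm core}(A)$ be the probability that $A$ contains no slow worker from the groups. If every $B_i$ is one of $V_1,\dots,V_m$, then all $E_i$ are empty with conditional probability $p_0^t$. A union bound gives
$$U_{\rm core}(A)\le\Phi(z):=z_0^2\Big[p_0^t+\sum_{i=1}^t\Big(1-\sum_{u=1}^m\prod_{v\in V_u}(1-z_{i,v})\prod_{v\notin V_u}z_{i,v}\Big)\Big], \tag{5}$$
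with equality for every candidate. The polynomial $\Phi$ has degree at most $d=q^m+2$, and its coefficients have absolute value at most $t+m$.

**The null distribution $P_0$.** Define
$$\Gamma(y)=(t+m)\sum_{l=0}^dy^l,\qquad\Psi(z)=\Gamma\Big(\sum_cz_c\Big)-\Phi(z),\qquad M=1+\Psi(1,\dots,1).$$
Every monomial of degree at most $d$ has coefficient at least $t+m$ in $\Gamma(\sum_cz_c)$. Hence $\Psi$ has nonnegative coefficients. Also $M\le1+\Gamma(K)$, which is bounded by a fixed polynomial in $\ln H$.

Under $P_0$, the core experiment is run with probability $1/M$. Otherwise a monomial $\prod_cz_c^{k_c}$ of $\Psi$ is selected, each with overall probability equal to its coefficient divided by $M$. The slow workers in $\mathcal G_c$ are then given by $k_c$ independent uniform draws.

Let $U_0(A)=1-\mathbb E_{P_0}Z_A$. If $A$ contains no always-slow worker, then
$$U_0(A)=\frac1M\Big[\Gamma\Big(\sum_cz_c\Big)-\Phi(z)+U_{\rm core}(A)\Big]. \tag{6}$$

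**The alternatives $P_{\mathbf u,\chi}$.** Keep the mixture, and multiply the probability of each outcome of the core experiment by
$$1+\omega\,\chi(Y_1)\chi(Y_2)\prod_{i=1}^th_{i,u_i}.$$
This factor is nonnegative and has mean one. Define $U_{\mathbf u,\chi}$ in the same way as $U_0$, and put
$$J_{\mathbf u}(A)=\prod_{i=1}^tI_{u_i}(a_i),\qquad\Delta=\frac{\omega\gamma^t}{4M}.$$
Call $A$ *$\mathbf u$-good* if it is cheap and $J_{\mathbf u}(A)\ge\gamma^{2t}/4$. We use $P_0$ and $P_{\mathbf u,\chi}$ also for the laws of a whole run of the policy.

We need three intermediate results, which are proved afterwards.

**Lemma 3.** *Let $A$ be admissible.*

*(a) If $A$ is costly, then $U_0(A)\le U_0(S_{\mathbf u,\chi})-2/M$.*

*(b) If $A$ is not $\mathbf u$-good, then $U_{\mathbf u,\chi}(A)\le U_{\mathbf u,\chi}(S_{\mathbf u,\chi})-\Delta/2$.*

**Lemma 4.** *We have $\omega\gamma^t\ge H^{-\kappa-3\xi}$. Every admissible $A$ satisfies $\omega^2\,\mathbb E_{\mathbf u}J_{\mathbf u}(A)\le H^{-1+\kappa+2\xi}$. Every cheap $A$ satisfies $\mathbb E_{\mathbf u}J_{\mathbf u}(A)\le H^{\xi-2}$.*

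**Lemma 5.** *Fix $\mathbf u$. Let $\mathcal H$ be an event, determined by $A_1,\dots,A_T$, on which $\omega^2\sum_jJ_{\mathbf u}(A_j)\le D/40$. Then $\mathbb E_\chi P_{\mathbf u,\chi}(\mathcal H)\ge P_0(\mathcal H)-1/4$.*

**Conclusion of the proof.** In an i.i.d. environment with $U(A)=1-\mathbb EZ_A$,
$$R=\sum_j\mathbb E\Big[\max_{|S|=r}U(S)-U(A_j)\Big].$$
The quantity in brackets is nonnegative because $|A_j|\ge r$. Let $N_c$ be the expected number of costly superarms employed under $P_0$.

*Case 1: $N_c\ge DH^{1-\kappa-2\xi}/400$.* By Lemma 3(a), (4) and $T\le nH$, the regret under $P_0$ is at least
$$\frac{2N_c}M\ge\frac{\epsilon}{400KM}\,TH^{-\kappa-2\xi}. \tag{7}$$

*Case 2: $N_c<DH^{1-\kappa-2\xi}/400$.* By Lemma 4 and (4), for large $H_0$,
$$\mathbb E_{\mathbf u}\mathbb E_{P_0}\Big[\omega^2\sum_jJ_{\mathbf u}(A_j)\Big]\le\frac D{400}+nH^{\xi-1}\le\frac D{200}.$$
By Lemma 4 and Markov's inequality, the fraction of $\mathbf u$ for which a fixed $A$ is $\mathbf u$-good is at most
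$$4H^{\xi-2}\gamma^{-2t}\le4H^{-2+2\kappa+7\xi}\le4/H .$$

Let $\mathcal H_{\mathbf u}$ be the event that $\omega^2\sum_jJ_{\mathbf u}(A_j)\le D/40$ and that at most $T/2$ of the $A_j$ are $\mathbf u$-good. Markov's inequality gives
$$\mathbb E_{\mathbf u}P_0(\mathcal H_{\mathbf u})\ge1-\frac15-\frac8H\ge\frac34 .$$
By Lemma 5, some pair $(\mathbf u,\chi)$ has $P_{\mathbf u,\chi}(\mathcal H_{\mathbf u})\ge1/2$. By Lemma 3(b), the regret under this alternative is at least
$$\frac12\cdot\frac T2\cdot\frac\Delta2\ge\frac1{32M}\,TH^{-\kappa-3\xi}. \tag{8}$$

Since $K$ and $M$ are polylogarithmic in $H$, both (7) and (8) are at least $TH^{-\kappa-4\xi}$ for large $H_0$. The theorem follows from $4\xi\le\epsilon$ and $H\le H_0T/n$. ∎

*Proof of Lemma 3.* Let $\Sigma^\star=K-r_0/D$ and $U^\star=\Gamma(\Sigma^\star)/M$. By (5) and (6), every candidate has $U_0=U^\star$.

If $A$ contains an always-slow worker, then $U_0(A)=U_{\mathbf u,\chi}(A)=0$, whereas $U^\star\ge(t+m)/M\ge2/M$.

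Otherwise $A$ contains at least $r_0$ workers from the groups, so $\sum_cz_c\le\Sigma^\star$. Since $\Gamma'\ge1$ on $[0,\infty)$, (5) and (6) give
$$U^\star-U_0(A)\ge\frac1M\Big(\Sigma^\star-\sum_cz_c\Big)\ge0 .$$
If moreover $s(A)>s_0\ge4/q$, then
$$\Sigma^\star-\sum_cz_c\ge4tq^{m-1}-tq^{m-1}-\tfrac12\ge2 .$$
This proves (a).

For $A$ without always-slow workers, independence gives
$$U_{\mathbf u,\chi}(A)-U_0(A)=\frac\omega M\ \mathbb E\big[\chi(Y_1)\mathbf 1\{Y_1\notin A\}\big]^2\ \prod_{i=1}^t\mathbb E\big[h_{i,u_i}\mathbf 1\{E_i=\emptyset\}\big]. \tag{9}$$
For $A=S_{\mathbf u,\chi}$, the squared factor is $1/4$, and each factor of the product is $f_0p_0=\gamma$. Hence $U_{\mathbf u,\chi}(S_{\mathbf u,\chi})=U^\star+\Delta$.

In general, the squared factor is at most $1/4$. Since $E_i$ is part of $O_i$, the Cauchy–Schwarz inequality bounds the absolute value of the product by $\sqrt{J_{\mathbf u}(A)}\le1$. If $A$ is costly, (a) and (9) give $U_{\mathbf u,\chi}(A)\le U^\star$. If $A$ is cheap but not $\mathbf u$-good, the right side of (9) is at most $\Delta/2$, and $U_0(A)\le U^\star$. This proves (b). ∎

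*Proof of Lemma 4.* For large $H_0$, we have $\xi\ln H\le\lambda t\le\ln H$ and $e^{-\lambda}\ge H^{-\xi}$. In particular,
$$3^t\le(1+2L)^t=e^{\xi\lambda t}\le H^\xi .$$
Both choices of $(t,\omega)$ give $\omega e^{-\lambda t}\ge H^{-\kappa-2\xi}$. Together with (3), this proves the first claim.

The function $\psi(s)=\frac{1+L}{1+Ls}-1$ is convex and decreasing. By Lemma 2 and Jensen's inequality,
$$\mathbb E_{\mathbf u}J_{\mathbf u}(A)\le\prod_{i=1}^t3e^{-2\lambda\psi(\bar a_i)}\le H^\xi e^{-2\lambda t\,\psi(s(A))}. \tag{10}$$
For cheap $A$ we have $\psi(s(A))\ge1/\xi$, which gives the third claim.

If $\theta=1/2$, the second claim follows from $J_{\mathbf u}\le1$ and $\omega^2=H^{-2/3}$. If $\theta<1/2$, the budget and (4) give $s(A)\le b/((K-1)D)\le\theta_1$. Then (10) is at most $H^{\xi-2\kappa(\sigma-\xi)}$. The second claim follows from $2\kappa\sigma=1-\kappa$ and $2\kappa\le1$. ∎

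*Proof of Lemma 5.* We use a stopped form of the second-moment method [20]. First enlarge the record of each iteration. It states whether the core experiment was run. If it was not, the record contains all slow workers. If it was, the record contains $Y_1$, $Y_2$, all representatives and $O_1,\dots,O_t$. The policy's feedback is a function of this record.

The representatives are independent of the arrays and affect $O_i$ only through $B_i$. Given $A_j$, the likelihood ratio of record $j$ with respect to $P_0$ is therefore
$$\ell_j^\chi=1+\omega\,\mathbf 1\{\text{core}\}\,\chi(Y_1)\chi(Y_2)\prod_{i=1}^t\mathbb E[h_{i,u_i}\mid O_i].$$
Let $\langle\chi,\chi'\rangle=\frac1D\sum_{y\in\mathcal G_0}\chi(y)\chi'(y)$. Under $P_0$, conditionally on the past and on $A_j$,
$$\mathbb E\,\ell_j^\chi=1,\qquad\mathbb E\big[\ell_j^\chi\ell_j^{\chi'}\big]=1+\frac{\omega^2}M\langle\chi,\chi'\rangle^2J_{\mathbf u}(A_j). \tag{11}$$

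Let $\tau$ be the largest $j\in\{0,\dots,T\}$ with $\omega^2\sum_{j'\le j}J_{\mathbf u}(A_{j'})\le D/40$. The event $\{j\le\tau\}$ is determined before record $j$ is drawn. Hence $\mathcal L_\chi=\prod_{j\le\tau}\ell_j^\chi$ has mean one under $P_0$. By (11), the process
$$\prod_{j'\le\min\{j,\tau\}}\ell_{j'}^\chi\,\ell_{j'}^{\chi'}\exp\big(-\omega^2\langle\chi,\chi'\rangle^2J_{\mathbf u}(A_{j'})\big)$$
is a nonnegative supermartingale in $j$. It follows that
$$\mathbb E_{P_0}[\mathcal L_\chi\mathcal L_{\chi'}]\le\exp\big(D\langle\chi,\chi'\rangle^2/40\big).$$

For independent uniform $\chi$ and $\chi'$, the overlap $\langle\chi,\chi'\rangle$ is an average of $D/2$ independent signs. Let $\bar{\mathcal L}=\mathbb E_\chi\mathcal L_\chi$, and let $\mathcal N$ be an independent standard Gaussian. Using $\cosh y\le e^{y^2/2}$,
$$\mathbb E_{P_0}\bar{\mathcal L}^2\le\mathbb E\exp\big(\sqrt{D/20}\;\mathcal N\langle\chi,\chi'\rangle\big)\le\mathbb E\,e^{\mathcal N^2/20}=\sqrt{10/9}<\frac{17}{16}.$$
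Thus $\mathbb E_{P_0}|\bar{\mathcal L}-1|\le1/4$.

On $\mathcal H$ we have $\tau=T$, so $\mathcal L_\chi$ is the likelihood ratio of the whole run. Therefore
$$\mathbb E_\chi P_{\mathbf u,\chi}(\mathcal H)=\mathbb E_{P_0}\big[\bar{\mathcal L}\,\mathbf 1\{\mathcal H\}\big]\ge P_0(\mathcal H)-\tfrac14 .$$
∎

## Appendix E: Proof of Lemma 2

*Step 1: The unobserved rows reveal little about most columns.* For a fixed $e\subseteq[N]$, let $\mathcal F_e$ be generated by $B$ and $(v_l)_{l\in e}$. Define
$$h_{u,e}=\mathbb E[h_u\mid\mathcal F_e],\qquad p_e=\Pr(E=e\mid\mathcal F_e),\qquad c_{u,e}=\mathbb E\big[(h_u-h_{u,e})\mathbf 1\{E=e\}\mid\mathcal F_e\big].$$
Given $\mathcal F_e$, the columns remain independent. The variables $h_u-h_{u,e}$, $u\in[m]$, are thus conditionally orthogonal, with variance at most one. Bessel's inequality gives $\sum_uc_{u,e}^2\le p_e$.

On $\{E=e\}$ we have $\mathbb E[h_u\mid O]=h_{u,e}+c_{u,e}/p_e$. Hence
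$$\sum_u\mathbb E\big(\mathbb E[h_u\mid O]-h_{u,E}\big)^2=\sum_e\mathbb E\Big[\mathbf 1\{p_e>0\}\frac{\sum_uc_{u,e}^2}{p_e}\Big]\le2^N,$$
and so
$$\frac1m\sum_uI_u(a)\le\frac2m\sum_u\mathbb E\,h_{u,E}^2+\frac{2^{N+1}}m. \tag{12}$$

*Step 2: The observed fraction of rows is close to $\bar a$.* Each row is uniform on $V$. Given one row, another row copies each of its coordinates independently with probability $1/(q+1)$, and otherwise draws that coordinate uniformly. This symmetric kernel has norm $1/(q+1)$ on functions of mean zero.

Given $B$, two distinct indicators $\mathbf 1\{v_l\in B\}$ therefore have covariance at most $1/(4(q+1))$. Adding the variance of $|B|/q^m$,
$$\mathbb E\Big(\frac{|E|}N-\bar a\Big)^2\le\frac1{4N}+\frac1{4(q+1)}+\frac1{4q^m}\le\frac1q. \tag{13}$$

*Step 3: The posterior within one column.* Suppose that column $u$ has $y$ ones in the rows $e$. Given $\mathcal F_e$, the probability $\pi$ of the symbol $1$ in this column has law $\mathrm{Beta}(1+y,\,q-1+|e|-y)$. Given also $\pi$, the variable $X_u-y$ has law $\mathrm{Bin}(N-|e|,\pi)$. Thus $h_{u,e}=\mu_q(|e|,y)$ for a function $\mu_q$ that does not depend on $m$, $u$ or $a$.

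Fix $y$, and let $q\to\infty$ with $|e|/N\to s\in[0,1]$. Then $q\pi$ converges in law to a gamma variable with shape $1+y$ and rate $1+Ls$. The binomial variable converges to a Poisson variable whose mean is $L(1-s)$ times this gamma variable. The conditional law of $X_u$ therefore converges to the negative binomial law
$$x\mapsto\binom xyw^{x-y}(1-w)^{y+1},\qquad w=\frac{L(1-s)}{1+L}.$$
Here $w/(1-w)=\psi(s)$. Since $f$ is bounded, (2) gives
$$\limsup|\mu_q(|e|,y)|\le e^{-\lambda\psi(s)}.$$

Now fix $\zeta>0$ and an integer $y_0\ge1$. For all large $q$ and all $\bar a\in[0,1]$,
$$\mu_q(|e|,y)^2\le e^{-2\lambda\psi(\bar a)}+\zeta\qquad\text{whenever } y\le y_0\text{ and }\big||e|/N-\bar a\big|\le q^{-1/4}. \tag{14}$$
Otherwise there would be a sequence of counterexamples with $q\to\infty$. It would have a subsequence with $y$ fixed and $\bar a$ convergent, which contradicts the limit above and the continuity of $\psi$.

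*Step 4: Conclusion.* The number of ones of column $u$ in the rows $E$ is at most $X_u$. By (3), (13) and Markov's inequality, the conditions in (14) hold for $e=E$ except with probability at most $L/y_0+q^{-1/2}$. Since $|h_{u,E}|\le1$, (12) gives
$$\frac1m\sum_uI_u(a)\le2e^{-2\lambda\psi(\bar a)}+2\Big(\zeta+\frac L{y_0}+q^{-1/2}\Big)+\frac{2^{N+1}}m .$$
Choose $\zeta$ and $y_0$, then $q$, and then $m$, so that the last two terms add up to at most $e^{-2\lambda L}$. Since $\psi(\bar a)\le L$, the lemma follows. ∎
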